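# Lower Bounds for Weighted-Path-Following Methods in Linear Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Darvay's weighted-path-following method reduces the duality gap of a linear optimization problem with $n$ variables by a factor $\epsilon$ in $O(\sqrt{\sigma_c n}\,L)$ iterations. Here $L=\log(1/\epsilon)$, and $\sigma_c$ is the ratio of the largest to the smallest initial complementarity product. From this upper bound he concluded that the central path is the best path to follow. We prove two lower bounds, for $\epsilon\le1/400$, that justify the conclusion. First, for $L\le c_0n^{1/6}$ we construct a polyhedron in $\mathbb R^3$ with at most $n$ facets on which every weight vector, chosen knowing the polyhedron but not the objective, requires $\Omega(\sqrt n\,L)$ iterations for some objective. Second, Darvay's bound is attained, including the factor $\sqrt{\sigma_c}$, whenever $L^2\log(\sigma_cn)\le c_0n$. Both results hold for Darvay's direction with any step lengths in $(0,1]$, arbitrarily deep targets on the path, and no neighborhood condition. For methods that stay in a two-sided neighborhood of the path they hold for all search directions and in wider ranges of $L$, and the first one survives the addition of arbitrary redundant inequalities.

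## 1. Introduction

This paper studies the limits of weighted-path-following methods for linear optimization (LO). These interior point methods belong to the target-following family of Jansen et al. [7]. We work with the pair

$$(P)\quad \min\{c^Tx : Ax=b,\ x\ge0\},\qquad (D)\quad \max\{b^Ty : A^Ty+s=c,\ s\ge0\},$$

where $A\in\mathbb R^{m\times n}$ has rank $m$. Operations on vectors are coordinatewise, $e$ is the all-one vector, and $\|\cdot\|$ is the Euclidean norm. We write $\Gamma=x^Ts$ for the duality gap. The *dual error* of $y$ is the optimal value minus $b^Ty$.

**Assumption 1.** Some feasible triple $(x,y,s)$ is *strictly feasible*, that is, $x>0$ and $s>0$.

It is standard that the rank condition and Assumption 1 hold if $(D)$ has a feasible point with $s>0$ and a nonempty bounded set of optimal $y$; see [12]. For $w>0$ and $\mu>0$ there is then a unique strictly feasible triple with $xs=\mu w^2$ [8]. As $\mu$ varies, these triples form the *weighted path* of $w$. The central path is the case $w=e$. Throughout the paper,

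$$0<\epsilon\le\frac1{400},\qquad L=\log\frac1\epsilon,\qquad \sigma_c(w)=\frac{\max(w^2)}{\min(w^2)}.$$

Darvay [4] followed the weighted path by applying Newton's method to $\sqrt{xs}=\sqrt\mu\,w$. He obtained the bound $O(\sqrt{\sigma_c(w)n}\,L)$, which is smallest for the central path. A comparison of upper bounds leaves two questions open. Can weights that are fitted to the constraints do better than the central path? Is the factor $\sqrt{\sigma_c}$ real, or would longer steps remove it? We answer both.

* *Fitted weights do not improve the worst case.* For $L\le c_0n^{1/6}$ there is one polyhedron in $\mathbb R^3$, with at most $n$ facets, on which every $w$ needs $\Omega(\sqrt n\,L)$ iterations for more than half of a fixed list of objectives (Theorem 4.6). The central path attains this order.
* *The factor $\sqrt{\sigma_c}$ is real.* For every $w$ with $L^2\log(\sigma_c(w)n)\le c_0n$, some problem needs $\Omega(L\|w\|/\tilde w)$ iterations, where $\tilde w$ is a smoothed minimum of $w$ (Theorem 5.5). In this range Darvay's bound is sharp in $n$, $\sigma_c$ and $L$ simultaneously (Corollary 5.6).

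Here $c_0>0$ denotes a small constant, and the iterations are those of Algorithm 3.1 below. That scheme allows long steps along Darvay's direction with no neighborhood condition, and along the classical direction in a wide neighborhood. Both results rest on geometric statements, Theorems 4.4 and 5.4, which apply to every curve that stays near the weighted path.

The first result should be compared with the method of Lee and Sidford [9]. Their weights change with the iterate, and they need $\sqrt m\,L$ iterations up to polylogarithmic factors in $n$. For $m=3$ the dependence on $n$ is therefore polylogarithmic with moving weights and $\sqrt n$ with the best fixed weights. The second result should be compared with the cost $O(\sqrt n\log\sigma_c)$ of leaving the weighted path and centering first [7].

The closest earlier lower bounds concern the central path of a prescribed system of inequalities. Todd and Ye [13] proved that a class of long-step methods can need $\Omega(n^{1/3})$ iterations. Redundant Klee–Minty cubes [5, 10, 11] show that $\sqrt n$ is sharp, up to logarithmic factors or an arbitrarily small power of $n$, for methods that stay close to the path. Those examples depend on their redundant inequalities, so they do not address the best choice of weights. Zigzagging central paths in fixed dimension appear in [6], and exponential lower bounds for data of very large size are proved in [1, 2].

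We borrow three ideas. From [5] we take the use of many constraints to press the path against a few others. The folding in Section 5 is a hyperbolic version of the construction of Ben-Tal and Nemirovski [3]. Inequality (1) below, which lets us dispense with neighborhoods, is a damped form of Darvay's identity [4, (18)].

## 2. Search Directions and Neighborhoods

Let $(x,y,s)$ be strictly feasible, and put $v=\sqrt{xs}$ and $d=\sqrt{xs^{-1}}$. As in [4], Newton's method for $\varphi(xs)=\varphi(\mu w^2)$ gives

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad d^{-1}\Delta x+d\Delta s=p_v.$$

*Darvay's direction* has $\varphi(t)=\sqrt t$ and $p_v=2(\sqrt\mu\,w-v)$. The *classical direction* has $\varphi(t)=t$ and $p_v=\mu w^2v^{-1}-v$.

Suppose that $x_+=x+\alpha\Delta x$ and $s_+=s+\alpha\Delta s$ are positive. We have $d^{-1}x_++ds_+=2v+\alpha p_v$ and $\Delta x^T\Delta s=0$. With the arithmetic–geometric mean inequality this gives

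$$\sqrt{x_+s_+}\le v+\frac\alpha2p_v,\qquad \Gamma_+=\Gamma+\alpha v^Tp_v. \tag{1}$$

We measure how far a product can exceed its share of the gap by

$$\chi(x,s)=\frac{\|w\|^2}{\Gamma}\max_i\frac{x_is_i}{w_i^2}.$$

For $\gamma\ge1$, let $\mathcal N(w,\gamma)$ be the set of strictly feasible triples with $\chi\le\gamma$. Let $\mathcal N'(w,\gamma)$ be the set of those with $\mu w^2\le xs\le\gamma\mu w^2$ for some $\mu>0$. Then $\mathcal N'(w,\gamma)\subseteq\mathcal N(w,\gamma)$, and both sets contain the weighted path.

All curves below are continuous. A function has $T$ *sign changes* on a curve if it takes nonzero values of alternating sign at $T+1$ successive points. If an affine function has $T$ sign changes on a polygonal line, the line has at least $T$ segments. A curve made of polynomial arcs of degree at most $p$ then needs more than $T/(p+1)$ arcs.

## 3. The Algorithm

The following scheme leaves the targets and step lengths free. They may be chosen with full knowledge of the problem. The constant $\gamma_0\ge1$ is fixed.

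**Algorithm 3.1** *Let $(x,y,s)$ lie on the weighted path of $w$, and let $\Gamma_{\rm end}>0$.*

> **while** $x^Ts>\Gamma_{\rm end}$ **do begin**
> &emsp; $g:=x^Ts/\|w\|^2$;
> &emsp; choose any $\mu\in[0,g]$;
> &emsp; compute Darvay's direction, or optionally the classical one if $xs\ge(g/\gamma_0)w^2$;
> &emsp; choose any $\alpha\in(0,1]$ that preserves strict feasibility;
> &emsp; $(x,y,s):=(x,y,s)+\alpha(\Delta x,\Delta y,\Delta s)$;
> **end.**

The proof of [4, Lemma 4.4] uses $\sqrt{\sigma_c(w)n}$ only as a bound for $\|w\|/\min(w)$. So for $n\ge4$ Darvay's full-step algorithm may use the update parameter $\theta=\min(w)/(5\|w\|)$. It then reduces the gap by a factor $\epsilon$ within

$$\left\lceil\frac52\,\frac{\|w\|}{\min(w)}\,L\right\rceil\le\left\lceil\frac52\sqrt{\sigma_c(w)n}\,L\right\rceil \tag{2}$$

iterations. This is an instance of Algorithm 3.1, because by [4, Lemma 4.3] a step with target $w'$ leaves a gap of at least $\|w'\|^2-\min(w')^2/4\ge(1-\theta)^2\|w'\|^2$.

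Our first lemma shows that $\chi$ can grow only at second order in the progress of a step.

**Lemma 3.2** *A step of Algorithm 3.1 satisfies $\Gamma_+=\Gamma\exp(-D)$ for some $D\ge0$, and*

$$\max(\chi_+,\gamma_0)\le\max(\chi,\gamma_0)\cosh^2(D/2).$$

**Proof:** Put $\omega=\Gamma_+/\Gamma$ and $\lambda=\sqrt{g\max(\chi,\gamma_0)}$, so that $v\le\lambda w$. Since $\cosh^2(D/2)=(1+\omega)^2/(4\omega)$, by (1) it suffices to prove $\omega\le1$ and

$$v+\frac\alpha2p_v\le\frac{1+\omega}2\,\lambda w. \tag{3}$$

For Darvay's direction, $\omega=1-2\alpha+2\alpha\sqrt\mu\,v^Tw/\|v\|^2$. The Cauchy–Schwarz inequality and $\mu\le g$ give $\omega\le1$. From $v^Tw\ge\|v\|^2/\lambda$ we get $(1+\omega)/2\ge1-\alpha+\alpha\sqrt\mu/\lambda$. The left side of (3) equals $(1-\alpha)v+\alpha\sqrt\mu\,w$, so (3) holds.

For the classical direction, $\omega=1-\alpha+\alpha\mu/g\le1$. The $i$th coordinate on the left of (3) is $w_i\psi(\nu)$, where $\nu=v_i/w_i$ and $\psi(\nu)=(1-\alpha/2)\nu+\alpha\mu/(2\nu)$. We have $\nu\lambda\ge g\ge\mu$, hence

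$$\psi(\lambda)-\psi(\nu)=(\lambda-\nu)\Big(1-\frac\alpha2-\frac{\alpha\mu}{2\nu\lambda}\Big)\ge0.$$

Finally, $\lambda^2\ge g$ gives $\psi(\lambda)\le\lambda(1+\omega)/2$. ■

Thus only long steps can take the algorithm out of $\mathcal N(w,\gamma)$ quickly. The next lemma shows that such steps are unavailable when the neighborhood is pressed against a parabola.

**Lemma 3.3** *Let $\gamma=\exp(17)\gamma_0$, and let Algorithm 3.1 start with gap $\Gamma_0$. Let $0<\Gamma_1<\Gamma_0$ and $0<\delta\le1/4$, with $3\delta\log(\Gamma_0/\Gamma_1)<1$. Suppose that $z$ and $t$ are affine functions of $y$ such that*

$$t>0,\qquad z\ge(1-\delta^2)t^2,\qquad z+(1-\delta^2)\frac{\Gamma^2}{4t^2}\le\Gamma \tag{4}$$

*at every point of $\mathcal N(w,\gamma)$ whose gap lies in $I=[\exp(8)\Gamma_1,\exp(-8)\Gamma_0]$. Then the polygonal line through the iterates stays in $\mathcal N(w,\gamma)$ as long as $\Gamma\ge\Gamma_1$.*

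**Proof:** At a point satisfying (4), the number $u=\Gamma/(2t^2)$ obeys $(1-\delta^2)(1+u^2)\le2u$. Hence $\cosh(\log u)\le1/(1-\delta^2)$, and $|\log u|\le2\delta$. Maximizing over $\Gamma$ in the last inequality of (4) also gives $z\le t^2/(1-\delta^2)$.

Consider a segment on which (4) holds, and let $t_0\pm\Delta$ be the values of $t$ at its ends. Evaluating $z$ at the midpoint gives

$$(1-\delta^2)(t_0^2+\Delta^2)\le\frac{t_0^2}{1-\delta^2}.$$

So $|\Delta|\le\frac85\delta t_0$, and $\log t$ changes by at most $4\delta$ along the segment. Consequently $\log\Gamma$ changes by at most $12\delta$.

Initially $\chi=1$. Suppose that $\chi$ reaches $\gamma$ while $\Gamma\ge\Gamma_1$, and cut the run at the first such point. The shortened last step is again a step of the algorithm. In each step write $D=D'+D''$, where $D''$ is the decrease of $\log\Gamma$ that occurs while $\Gamma\in I$. Then

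$$\sum D'\le16,\qquad D''\le12\delta,\qquad \sum D''\le\log(\Gamma_0/\Gamma_1).$$

Since $\cosh^2(D/2)\le\exp(D'+D''^2/4)$, Lemma 3.2 gives $\chi<\exp(17)\gamma_0$ at the cut. This is a contradiction. ■

Multiplying $b$ by a positive number multiplies $x$, $\Gamma$ and the dual error by that number. It preserves weighted paths, neighborhoods and runs of the algorithm. We use this freedom to normalize the examples below.

## 4. Complexity Analysis for a Fixed Feasible Region

We take a cone over a polygon and bend each side into a chain of facets. Neighboring chains are staggered, so the edges of the cone turn into zigzags. Most zigzags receive little weight, and the remaining weight presses the path against them.

Let $\gamma\ge1$ and $L\le\sqrt{n/\gamma}/300$. Define

$$h=150\sqrt{\gamma/n},\qquad N=\lfloor L/(4h)\rfloor,\qquad k=\lfloor n/N\rfloor,$$

$$r_i=\exp(-ih)\quad(0\le i\le N),\qquad \rho=r_N,\qquad M=1000n/\rho^2.$$

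From $Lh\le1/2$ and $L\ge\log400$ we obtain

$$h<\tfrac1{10},\quad N\ge17,\quad N\ge\frac L{5h},\quad Nh^2\le\tfrac18,\quad k\ge\frac n{2N}\ge90000\gamma,\quad \rho^2\ge\sqrt\epsilon\ge20\epsilon. \tag{5}$$

For $y\in\mathbb R^3$ put $t=y_1$ and

$$f_j=M\big(y_3-(2j+1)y_2+j(j+1)y_1\big),\qquad 0\le j\le k.$$

*Chain $j$* consists of the inequalities

$$s_a=f_j-2r_at+r_a^2=(f_j-t^2)+(t-r_a)^2\ge0,$$

where $r_a$ takes the value $0$ and the values $r_i$ with $i\equiv j\pmod2$. We add the inequality $s_*=2Mt\ge0$ and put $r_*=0$. These inequalities define a polyhedron $\mathcal D$. Their number is at most $(k+1)(N/2+2)+1\le kN\le n$.

For $1\le l\le k$, *objective $l$* is to minimize $z=(f_{l-1}+f_l)/2$, so $b^Ty=-z$. The origin is feasible and every $f_j$ is nonnegative on $\mathcal D$. Hence $z$ is the dual error. The functions $f_{l-1},f_l,t$ are coordinates on $\mathbb R^3$, and on the optimal set $f_{l-1}=f_l=0$ and $0\le t\le1/2$. All slacks are positive when $t=1$ and $y_3$ is large. Thus Assumption 1 holds.

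We treat two cases together.

* **Case (a).** We use the inequalities above, any $w>0$, and the neighborhood $\mathcal N(w,\gamma)$.
* **Case (b).** We use any finite system of nonconstant linear inequalities with solution set $\mathcal D$, any $w>0$ of the corresponding length, and the neighborhood $\mathcal N'(w,\gamma)$.

Let $s'_\nu$ be the slacks of the chosen system and $x'_\nu$ its primal variables. By Farkas' lemma, after a scaling that leaves the products $x'_\nu s'_\nu$ unchanged,

$$s'_\nu=\beta_\nu+\sum_a\lambda_{\nu a}s_a,\qquad \beta_\nu\ge0,\quad\lambda_{\nu a}\ge0,\quad\sum_a\lambda_{\nu a}=1.$$

Fix such a representation, the trivial one in case (a). Put

$$x_a=\sum_\nu\lambda_{\nu a}x'_\nu,\qquad \pi_\nu=\frac{200}{200+\beta_\nu}\,x'_\nu s'_\nu,\qquad \Pi=\sum_\nu\pi_\nu.$$

Let $q_\nu$ be proportional to $w_\nu^2/(200+\beta_\nu)$, with $\sum_\nu q_\nu=\gamma$. These numbers do not depend on the objective. In both cases every point of the neighborhood satisfies

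$$\pi_\nu\le q_\nu\Pi. \tag{6}$$

For objective $l$, call $a$ *near* if it belongs to chain $l-1$ or chain $l$, and *far* otherwise. Call $\nu$ *local* if $\sum_{a\text{ near}}\lambda_{\nu a}>1/2$, and let $Q$ be the sum of $q_\nu$ over the local $\nu$. Each $a$ is near for at most two objectives, so each $\nu$ is local for at most three. Therefore more than half of the objectives satisfy

$$Q\le6\gamma/k. \tag{7}$$

We fix such an objective. By (5), $Q\le1/6$. We begin with the consequences of primal feasibility.

**Lemma 4.1** *Let $\bar r=\sum_ar_ax_a$. Then $\sum_{a\ne*}x_a=1$, and the sum of $x_a$ over each near chain is at least $1/2-2/M$. Moreover,*

$$\sum_{a\text{ far}}x_a\le\frac1M,\qquad \sum_{\nu\text{ not local}}x'_\nu\le\frac2M.$$

*If $z\le7$, then $G_{\rm far}:=\sum_{a\text{ far}}x_as_a\le2\bar rt+30/M$.*

**Proof:** With $D_j=(j-l)(j-l+1)$ we have

$$f_j=MD_jt+(l-j)f_{l-1}+(j-l+1)f_l.$$

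For a far chain, $D_j\ge\max(2,|l-j|,|j-l+1|)$. Let $D_a=D_j$ on chain $j$, let $D_*=2$, and put $X=\sum_{a\text{ far}}D_ax_a$.

Primal feasibility says that $\sum_ax_a\nabla s_a=\nabla z$. The coefficients of $f_{l-1}$ and $f_l$ show that the sum over each near chain is within $X$ of $1/2$. Adding these two equations gives $\sum_{a\neq*}x_a=1$. The coefficient of $t$ gives $MX=2\bar r\le2$.

Since $D_a\ge2$ for far $a$, the far $x_a$ sum to at most $1/M$. A nonlocal $\nu$ has $\sum_{a\text{ far}}\lambda_{\nu a}\ge1/2$, which gives the bound on the $x'_\nu$. If $z\le7$, every far slack is at most $D_a(Mt+15)$. Hence $G_{\rm far}\le X(Mt+15)$. ■

The next lemma bounds $\Pi$ and the dual error in terms of $t$.

**Lemma 4.2** *Every point of the neighborhood with $z\le7$ satisfies*

$$\Pi\le10t^2+\rho^2,\qquad z\le6t^2+1.$$

**Proof:** Every near slack is at most $15$, so $E_\nu=\sum_{a\text{ near}}\lambda_{\nu a}s_a\le15$. Since $s'_\nu\ge E_\nu+\beta_\nu$, we have $E_\nu/s'_\nu\le200/(200+\beta_\nu)$, that is, $x'_\nu E_\nu\le\pi_\nu$. We use this and (6) for the local $\nu$, and Lemma 4.1 for the others. The result is

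$$G_{\rm near}:=\sum_{a\text{ near}}x_as_a=\sum_\nu x'_\nu E_\nu\le Q\Pi+\frac{30}M. \tag{8}$$

On every chain, $f_j\ge0$ and $(r_a-2t)^2\ge0$ give $2r_at\le s_a+4t^2$. Hence

$$2\bar rt\le G_{\rm near}+4t^2+\frac{2t}M\le G_{\rm near}+5t^2+\frac1M.$$

Next, $\pi_\nu\le x'_\nu(s'_\nu-\beta_\nu+200)$. Summing over the nonlocal $\nu$ gives

$$(1-Q)\Pi\le G_{\rm near}+G_{\rm far}+\frac{400}M\le2Q\Pi+5t^2+\frac{491}M.$$

As $Q\le1/6$, the first claim follows.

Finally, $s_a\ge f_j-t^2$ on chain $j$, so Lemma 4.1 gives $G_{\rm near}\ge z/2-t^2$. By (8) and the first claim, $G_{\rm near}\le2t^2+1/2$. This proves the second claim. ■

For $0\le i<N$, let $j(i)\in\{l-1,l\}$ have the parity of $i$, and let $j'(i)$ be the other near chain. Call $i$ *bad* if some point of the neighborhood has $z\le7$, $t=r_i$ and $f_{j'(i)}\ge f_{j(i)}$. A bad level requires weight close to it, and the following lemma shows that there is too little weight for many of them.

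**Lemma 4.3** *At most $N/4$ levels are bad.*

**Proof:** Take a point showing that $i$ is bad, and write $j=j(i)$, $j'=j'(i)$. The inequality of chain $j$ with $r_a=r_i$ gives $f_j\ge t^2$. Hence $f_{j'}\ge t^2$, and

$$s_a\ge(r_i-r_a)^2>0\qquad\text{for every }a\text{ in chain }j'.$$

Let $\Lambda_{\nu j'}$ be the sum of $\lambda_{\nu a}$ over chain $j'$. Terms with $\Lambda_{\nu j'}=0$ are omitted below. Lemma 4.1 gives $\sum_\nu x'_\nu\Lambda_{\nu j'}\ge1/2-2/M$. Also $x'_\nu\le\pi_\nu(1/s'_\nu+1/200)$, because $\beta_\nu\le s'_\nu$. By Lemma 4.2, $\Pi\le11r_i^2\le11$. It follows that

$$\sum_{\nu\text{ local}}\frac{\pi_\nu\Lambda_{\nu j'}}{s'_\nu}\ge\frac12-\frac4M-\frac{11Q}{200}\ge\frac13.$$

Now (6) and Jensen's inequality for the reciprocal give

$$1\le33\sum_{\nu\text{ local}}q_\nu\sum_{a\text{ in chain }j'}\frac{\lambda_{\nu a}}{\Lambda_{\nu j'}}\,\frac{r_i^2}{(r_i-r_a)^2}. \tag{9}$$

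For $u>0$ we have $(\exp(u)-1)^{-2}\le u^{-2}$ and $(1-\exp(-u))^{-2}\le2+2u^{-2}$. So for every $a$, including those with $r_a=0$,

$$\sum_{i<N,\ r_i\ne r_a}\frac{r_i^2}{(r_i-r_a)^2}\le2N+\frac{\pi^2}{2h^2}\le\frac6{h^2}.$$

Sum (9) over the bad levels, separately for the two values of $j'$. By (5) and (7), the number of bad levels is at most

$$\frac{396Q}{h^2}\le\frac{4752\gamma N}{nh^2}<\frac N4.\qquad■$$

We can now state the geometric result.

**Theorem 4.4** *Let $\gamma\ge1$ and $L\le\sqrt{n/\gamma}/300$. There are a polyhedron $\mathcal D\subset\mathbb R^3$, given by at most $n$ inequalities, and a finite list of objectives with the following property. In case (a) and in case (b), more than half of the objectives satisfy both statements below.*

1. *The weighted path contains a point with dual error $1$.*
2. *On every curve in the neighborhood along which the dual error falls from $1$ to $\epsilon$, some linear function of $y$ has at least $\sqrt{n/\gamma}\,L/2000$ sign changes.*

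**Proof:** We use the objectives $z/7$ and consider one that satisfies (7). We keep the unscaled quantities in the proof.

If $z\le7$, the near inequality with $r_a=1$ gives $t\le15/2$. Lemma 4.2 then gives

$$\Pi\le564. \tag{10}$$

On the weighted path $\Pi$ is proportional to $\mu$. So $z>7$ for large $\mu$, while $z\to0$ as $\mu\to0$. This proves the first statement.

Since $7\epsilon<\rho^2$, it suffices to treat a curve from $z=7$ to $z<\rho^2$. We start it at its last point with $z=7$. There $t\ge1$ by Lemma 4.2.

At its end $t<r_{N-1}$. Otherwise each near chain would contain an $r_a\in\{r_{N-1},r_N\}$ with $r_a\le t$, and $f_j\ge r_a(2t-r_a)\ge\rho^2$ would give $z\ge\rho^2$.

The curve therefore reaches $t=r_0,\dots,r_{N-1}$ in this order. At levels that are not bad, $f_l-f_{l-1}$ is nonzero, with opposite signs for even and odd $i$. By Lemma 4.3, at least $N/2-1$ consecutive pairs of levels contain no bad level. Finally,

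$$\frac N2-1\ge\frac{2N}5\ge\frac{2L}{25h}\ge\frac{\sqrt{n/\gamma}\,L}{2000}.\qquad■$$

Case (b) says that no redundant description of $\mathcal D$ repairs the path. Case (a) places no lower bound on the products, so it also covers many moving targets.

**Corollary 4.5** *Let $\kappa\ge1$, and suppose that each point of a curve satisfies $u\le xs\le\kappa u$ for some vector $u>0$. Suppose also that either*

1. *every such $u$ is a nonnegative combination of $H$ positive vectors, or*
2. *every such $u$ is nonincreasing in one ordering of the indices.*

*If the vectors, or the ordering, do not depend on the objective, then case (a) of Theorem 4.4 applies with $\gamma=\kappa H$ or $\gamma=\kappa(1+\log n)$, respectively.*

**Proof:** In the first case let $w^2$ be the sum of the $H$ vectors, each scaled to have coordinate sum one. In the second let $w_i^2=1/i$ in the given ordering. In both cases $u/(e^Tu)\le w^2$, so $\chi\le\kappa\|w\|^2\le\gamma$. ■

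The second alternative includes all targets obtained by applying a positive nondecreasing scalar function to the coordinates of a fixed weight vector. The function may be chosen anew, and adaptively, in every iteration.

We now remove the neighborhood condition.

**Theorem 4.6** *For every $\gamma_0\ge1$ there is $c_0>0$ with the following property. If $L\le c_0n^{1/6}$, there are a polyhedron in $\mathbb R^3$, given by at most $n$ inequalities, and a finite list of objectives such that, for every $w>0$, more than half of the objectives force Algorithm 3.1 to perform at least*

$$c_0\sqrt n\,\log\frac1\epsilon$$

*iterations when it starts at a point of the weighted path with dual error $1$ and $\Gamma_{\rm end}=\epsilon$. For $w=e$, $O(\sqrt n\,L)$ iterations suffice for every objective on the list.*

**Proof:** Use case (a) with $\gamma=\exp(17)\gamma_0$ and an objective satisfying (7). Here $\Pi=\Gamma$, and the local inequalities are the near ones. In unscaled quantities,

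$$\Gamma=z+\sum_ar_a^2x_a\ge z+\bar r^2. \tag{11}$$

The initial gap satisfies $7\le\Gamma_0\le564$ by (10). Put $\Gamma_1=\rho^2/2\ge7\epsilon$. Then $\log(\Gamma_0/\Gamma_1)\le2L$, and the interval $I$ of Lemma 3.3 lies in $[11\rho^2,1/2]$.

Consider a point of $\mathcal N(w,\gamma)$ with $\Gamma\in I$. By (11), $z\le1/2$. This forces $t\le1$, since $t>1$ would give $z\ge r_1^2>1/2$. Lemma 4.2 gives $t\ge\rho$. So $t$ lies between two consecutive $r_i$, one from each near chain. Their inequalities give

$$z\ge t^2-(\exp(h)-1)^2t^2\ge(1-2h^2)t^2.$$

By Lemma 4.1, (6) and (7), $2\bar rt\ge(1-Q)\Gamma-30/M\ge(1-7\gamma/k)\Gamma$. Together with (11), this proves (4) with

$$\delta^2=14\gamma/k+2h^2\le5L\sqrt{\gamma/n}.$$

For small $c_0$, the condition $L\le c_0n^{1/6}$ implies both $6\delta L<1$ and $L\le\sqrt{n/\gamma}/300$. By Lemma 3.3 the run stays in $\mathcal N(w,\gamma)$ until $\Gamma=\Gamma_1$, and at that point $z<\rho^2$. The proof of Theorem 4.4 now gives the lower bound.

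For $w=e$, every chain has between $N/2+1$ and $N/2+2$ members, so every objective satisfies (7). The upper bound follows from (10) and (2). ■

## 5. Complexity Analysis for Fixed Weights

We now prescribe $w$ and construct a problem for it. Order the coordinates so that $w_1\le\dots\le w_n$, and define the smoothed minimum

$$\tilde w=\sum_{i=1}^n2^{-i/2}w_i.$$

We have $\min(w)/\sqrt2\le\tilde w\le\frac52\|w\|/\sqrt n$, the second bound by Chebyshev's sum inequality. Moreover, $\tilde w=O(\min(w))$ unless the smallest weights are isolated. For example, $w_i=O(1.4^i\,w_1)$ is enough.

Let $\gamma\ge1$, and let $J\ge1$ be an integer with $2J+1\le n/(2\gamma)$. Put $K_0=0$ and, for $1\le j\le J$,

$$\delta_j=2\sqrt\gamma\,\frac{\|(w_1,\dots,w_{2j+1})\|}{\|w\|},\qquad S_j=K_{j-1}+\delta_j,\qquad K_j=K_{j-1}+S_j.$$

Write $K=K_J$. Then

$$\delta_J^2\le\frac{4\gamma(2J+1)}n\le2,\qquad K=\sum_{j=1}^J2^{J-j}\delta_j\le6\cdot2^J\sqrt\gamma\,\frac{\tilde w}{\|w\|}. \tag{12}$$

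For the last bound, replace the norm in the numerator of $\delta_j$ by the sum of the entries, and use $\sum_{j:\,2j+1\ge i}2^{-j}\le2\sqrt2\cdot2^{-i/2}$.

The dual variables are $y=(z,u_1,\dots,u_J,t)$. Define affine functions by $\xi_J=(z+1)/2$, $\eta_J=(z-1)/2$ and

$$\xi_{j-1}=\xi_j\cosh S_j-u_j\sinh S_j,\qquad \eta_{j-1}=u_j\cosh S_j-\xi_j\sinh S_j.$$

The problem is to minimize $z$ subject to the nonnegativity of the $n$ slacks

$$s_1=\xi_0-t,\qquad s_{2j}=u_j-\eta_j,\quad s_{2j+1}=u_j+\eta_j\quad(1\le j\le J),\qquad s_i=t\quad(i>2J+1).$$

Each stage folds $\eta_j$ into $u_j\ge|\eta_j|$ and then applies a hyperbolic rotation. Put $\Phi_0=\{0\}$ and $\Phi_j=\{\pm(\psi+S_j):\psi\in\Phi_{j-1}\}$. By induction, the extreme elements of $\Phi_j$ are $\pm K_j$, and consecutive elements differ by at most $2\delta_j$.

**Lemma 5.1** *Every feasible $y$ satisfies*

$$t\le\xi_j\cosh\psi-\eta_j\sinh\psi\quad(\psi\in\Phi_j),\qquad t\le\xi_j\cosh\delta_j-u_j\sinh\delta_j\quad(j\ge1). \tag{13}$$

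*Conversely, suppose that $z,u_J,\dots,u_{j+1}$ satisfy $u_i\ge|\eta_i|$ for $i>j$, and that $\xi_j>|\eta_j|$. Then they extend to a feasible point with $t=\sqrt{\xi_j^2-\eta_j^2}$.*

**Proof:** For $j=0$ the first inequality is $s_1\ge0$. For $\psi\in\Phi_{j-1}$ we have $\psi+S_j>0$ and

$$\xi_{j-1}\cosh\psi-\eta_{j-1}\sinh\psi=\xi_j\cosh(\psi+S_j)-u_j\sinh(\psi+S_j).$$

Induction and $u_j\ge\pm\eta_j$ give the first inequality. The choice $\psi=-K_{j-1}$ gives the second.

For the converse, set $u_i=|\eta_i|$ for $i=j,\dots,1$. Each of these stages preserves $\xi^2-\eta^2$ and the positivity of $\xi$. Hence $\xi_0\ge t$. ■

For $j=J$, the first inequality in (13) reads

$$0\le t\le\tfrac12\big(z\exp(-\psi)+\exp(\psi)\big),\qquad\psi\in\Phi_J. \tag{14}$$

In particular $z\ge-\exp(-2K)$. If $z$ is bounded, the second inequality in (13) bounds $u_J,\dots,u_1$ in turn. So the level sets are compact. A point with $s>0$ is obtained from $z=1$, $t=1/2$ and $u_j$ slightly above $|\eta_j|$. Thus Assumption 1 holds.

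The next lemma shows that the folds are nearly exact in the neighborhood. Let $X=\sum_{i>2J+1}x_i$.

**Lemma 5.2** *The following statements hold at every point of $\mathcal N(w,\gamma)$.*

1. *$Xt\ge(1-\delta_J^2/4)\Gamma\ge\Gamma/2$ and $z+X^2/4\le\Gamma$.*
2. *If $j\ge1$, $\eta_j=0$ and $\xi_j>0$, then $u_j<\xi_j\tanh\delta_j$.*
3. *If $\psi=\pm K$ and $z\le\exp(2\psi)$, then $\Gamma<17\exp(2\psi)$.*

**Proof:** The definition of the neighborhood gives $\sum_{i\le2j+1}x_is_i\le\delta_j^2\Gamma/4$. This proves the bound on $Xt$.

Any other dual feasible point, with slacks $\hat s$ and objective value $\hat z$, satisfies

$$x^T\hat s=\Gamma+\hat z-z. \tag{15}$$

Lemma 5.1 with $j=J$ provides such a point with $\hat z=X^2/4$ and $\hat t=X/2$. Then (15) gives $X^2/2\le\Gamma+X^2/4-z$. This completes the first statement.

For the second, keep $z,u_J,\dots,u_{j+1}$ and extend them to a point with $\hat t=\xi_j$. The objective and the slacks $s_{2j+2},\dots,s_{2J+1}$ are unchanged. So (15) gives

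$$X\xi_j\le Xt+\delta_j^2\Gamma/4\le Xt(1+\delta_j^2/2)<Xt\cosh\delta_j.$$

If $u_j\ge\xi_j\tanh\delta_j$, then (13) would give $t\le\xi_j/\cosh\delta_j$, a contradiction.

For the third, (14) gives $t\le\exp(\psi)$, and we know that $-z\le\exp(2\psi)$. By the first statement, $\bar\Gamma=\Gamma\exp(-2\psi)$ satisfies $\bar\Gamma^2/16\le\bar\Gamma+1$. Hence $\bar\Gamma<17$. ■

We now show that every fold doubles the number of oscillations.

**Lemma 5.3** *On every curve in $\mathcal N(w,\gamma)$ along which the gap falls from $17\exp(2K)$ to $\exp(-2K)$, the function $\eta_1$ has at least $2^{J-1}$ sign changes.*

**Proof:** Call a subarc a *$j$-passage* if $\xi_j>0$ on it, and $\eta_j/\xi_j$ runs from one end of $[-\tanh K_j,\tanh K_j]$ to the other without leaving this interval.

By Lemma 5.2, $z$ starts above $\exp(2K)$ and ends at or below $\exp(-2K)$. For $z>0$ we have $\eta_J/\xi_J=\tanh(\frac12\log z)$. So the curve contains a $J$-passage.

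Take a $j$-passage with $j\ge2$, and split it at a point where $\eta_j=0$. There $u_j/\xi_j<\tanh\delta_j$ by Lemma 5.2. At both ends of the passage, $u_j/\xi_j\ge\tanh K_j$ by feasibility. Hence each half contains a subarc on which $\vartheta=\operatorname{artanh}(u_j/\xi_j)$ runs through $[\delta_j,K_j]$ without leaving it. On this subarc $\xi_{j-1}>0$ and

$$\eta_{j-1}/\xi_{j-1}=\tanh(\vartheta-S_j).$$

As $\vartheta-S_j$ runs through $[-K_{j-1},K_{j-1}]$, the subarc is a $(j-1)$-passage.

We obtain $2^{J-1}$ nonoverlapping $1$-passages. At the two ends of each, $\eta_1$ has opposite signs. ■

Choosing $J$ as large as possible gives the geometric result.

**Theorem 5.4** *Let $w\in\mathbb R^n$ be positive, let $\gamma\ge1$, and suppose that*

$$T=\min\left\{\frac{\|w\|L}{192\sqrt\gamma\,\tilde w},\ 2^{\,n/(4\gamma)-3}\right\}\ge1.$$

*There are an LO problem with $n$ variables satisfying Assumption 1, and an affine function of $y$, such that this function has at least $T$ sign changes on every curve in $\mathcal N(w,\gamma)$ along which the gap falls from $\|w\|^2$ to $\epsilon\|w\|^2$.*

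**Proof:** Let $J$ be the largest integer with

$$2^J\le\frac{\|w\|L}{48\sqrt\gamma\,\tilde w},\qquad 2J+1\le\frac n{2\gamma}. \tag{16}$$

Then $2^{J-1}\ge T$, so $J\ge1$. By (12), $K\le L/8$, and hence $17\exp(4K)\le17/\sqrt\epsilon\le1/\epsilon$. Scale $b$ so that the gap $17\exp(2K)$ becomes $\|w\|^2$, and apply Lemma 5.3. ■

For fixed $\gamma$ and $w=e$, this gives $\Omega(\sqrt n\,L)$ segments, with no logarithmic loss, until this number becomes exponential in $n$. We again remove the neighborhood condition.

**Theorem 5.5** *For every $\gamma_0\ge1$ there is $c_1>0$ with the following property. For every $n\ge2$ and every positive $w\in\mathbb R^n$, there is an LO problem with $n$ variables on which Algorithm 3.1, started at the point with $xs=w^2$ and with $\Gamma_{\rm end}=\epsilon\|w\|^2$, performs at least*

$$c_1\min\left\{\frac{\|w\|}{\tilde w}\,L,\ 2^{\,c_1n/L^2}\right\}$$

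*iterations.*

**Proof:** Put $\gamma=\exp(17)\gamma_0$. Choose $J$ as in (16), with the second condition strengthened to $2J+1\le n/(64\gamma L^2)$. For small $c_1$, the asserted bound is at most $2^{J-1}$. If $J<1$, it holds for any problem, since at least one iteration is needed.

Let $J\ge1$. Before scaling, put $\Gamma_0=17\exp(2K)$, $\Gamma_1=\exp(-2K)$ and $\delta=\delta_J$. Then $\log(\Gamma_0/\Gamma_1)\le L$, and (12) gives $\delta\le1/(4L)$.

Consider a point of $\mathcal N(w,\gamma)$ whose gap lies in the interval $I$ of Lemma 3.3. Lemma 5.2 gives $\exp(-2K)<z\le\exp(2K)$. So some $\psi\in\Phi_J$ is within $\delta$ of $\frac12\log z$. By (14), $t\le\sqrt z\cosh\delta$, and hence $z\ge(1-\delta^2)t^2$. The last inequality of (4) follows from the first statement of Lemma 5.2.

By Lemma 3.3 the run stays in $\mathcal N(w,\gamma)$ until $\Gamma=\Gamma_1$. By Lemma 5.3 it has at least $2^{J-1}$ steps. We finish by scaling $b$ as before. ■

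**Corollary 5.6** *For every $\gamma_0\ge1$ there is $c_0>0$ with the following property. If $n\ge2$, $\sigma\ge1$ and $L^2\log(\sigma n)\le c_0n$, there are an LO problem with $n$ variables and a strictly feasible starting point with $\sigma_c(\sqrt{x^0s^0})=\sigma$ for which Algorithm 3.1 needs at least*

$$c_0\sqrt{\sigma n}\,\log\frac1\epsilon$$

*iterations to reduce the gap by a factor $\epsilon$.*

**Proof:** Let $\lfloor n/2\rfloor$ entries of $w$ equal $1$, and let the others equal $\sqrt\sigma$. Then $\|w\|\ge\sqrt{\sigma n/2}$. For small $c_0$ the hypothesis gives $\sigma\le2^{\lfloor n/2\rfloor}$, so $\tilde w\le5$. It also gives $\sqrt{\sigma n}\,L\le\sigma n\le2^{c_1n/L^2}$. Now apply Theorem 5.5. ■

## 6. Conclusion

We have turned the closing observation of [4] into two lower bounds. In the ranges stated above, weights chosen independently of the objective cannot improve the worst-case order $\sqrt n\log(1/\epsilon)$, even with three equality constraints. Unequal weights can cost the full factor $\sqrt{\sigma_c}$, and neither long steps nor deep targets along the path remove it. More precisely, Theorem 5.5 matches the first bound in (2) for every weight vector with $\tilde w=O(\min(w))$, as long as the exponential term is not the smaller one.

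The bounds without a neighborhood are proved for two directions, with a common primal and dual step length of at most one. For other functions $\varphi$, and for separate step lengths, our results apply only while the method stays in $\mathcal N(w,\gamma)$. We have not determined the exact complexity when a few isolated weights make $\min(w)$ much smaller than $\tilde w$. We also do not know whether Theorem 4.4 has an analogue in the plane.
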